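# Pixelwise Convergence of Iterative TV Minimization Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest error at a single pixel after $n$ sweeps of the edge-by-edge dual algorithm for total variation (TV) denoising on a graph. The root mean square error is $O(n^{-1/2})$ on all graphs of bounded degree, whatever their size. We show that the worst pixelwise error depends on the dimension. On paths it is of order $n^{-1/2}$. On planar grids it decays like a power of $n$, uniformly in the size of the image, but the exponent is strictly smaller than $1/2$. On grids of sufficiently high dimension there is no uniform convergence: in a cube of side $L$, a pixel can be wrong by a fixed fraction of the regularization parameter after $cL^2$ sweeps. These results hold for every enumeration of the edges.

## 1. Introduction

### 1.1. Background

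In the model of Rudin, Osher and Fatemi [12], a noisy image is restored by balancing its distance to the data against its total variation. For data $u_0$ on the vertices of a graph and a parameter $t>0$, the restored image is

$$u_{opt}=\operatorname*{arg\,min}_u\Big(\tfrac12\|u_0-u\|_2^2+t\|\operatorname{grad}u\|_1\Big).$$

Following Chambolle [3], many algorithms work with the dual problem, whose unknown is a bounded flow on the edges. Niyobuhungiro, Setterqvist, Åström and Baravdish [11] optimize this flow one edge at a time. They prove convergence for every enumeration of the edges and observe it to be fast in experiments.

Their method is a cyclic coordinate descent, so the general theory applies. Linear convergence follows from Luo and Tseng [10]. Explicit contraction factors were given by Wang and Lin [15] and sharpened by Gladin and Ibodova [7]. These factors depend on the instance. Sublinear bounds for the objective are proved in [2]. For the TV problem, rates independent of the grid size were obtained for a preconditioned primal-dual method in [8], and a posteriori estimates in [1]. All these results measure the error by an objective value or a Euclidean norm. On a large image, a small mean error does not exclude a large error at an isolated pixel.

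Pointwise results are known for the exact minimizer. Chatterjee and Ghoshal [4] give a minmax formula for each of its values, and Zhang [17] studies its elementwise statistical error. For the related problem of local densities, Christiansen, van der Hoog and Rotenberg [5] show that approximate optimality on every edge implies accuracy at every vertex, and they design distributed algorithms that achieve it. We know of no published pixelwise analysis of the iterates of [11].

### 1.2. Summary of main contributions and motivation

We ask whether a number of sweeps that does not depend on the image makes *every* pixel accurate. The table gives the worst pixelwise error after $n$ sweeps, divided by $t$, over all image sizes, data and initial flows.

| Dimension | Worst pixelwise error | Reference |
|---|---|---|
| $d=1$ | of order $n^{-1/2}$ | Theorem 3.6 |
| $d=2$ | between $cn^{-\alpha'}$ and $Cn^{-\alpha}$, with $0<\alpha\le\alpha'<\frac12$ | Theorems 3.4 and 4.7 |
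| $d\ge d_0$ | at least $c$ | Theorem 4.7 |

Here $d_0$ is an absolute constant. The lower bounds are the main result. Each update only brings two neighbouring values closer together. We show that saturated edges can nevertheless amplify a small disturbance and concentrate it on one pixel at a prescribed late time.

The planar upper bound adapts Widman's hole-filling method [16]. The contrast between low and high dimensions parallels the one for elliptic systems found by De Giorgi [6]. The examples use Skorokhod's reflection formula [13], in the form that describes a queue [9], and von Neumann's idea of alternating computation with restoration [14].

### 1.3. Overview

Section 2 recalls the algorithm and introduces a weighted energy. Section 3 formulates the problem and proves the upper bounds. Section 4 constructs the slowly converging examples, and Section 5 concludes.

## 2. Notation and definitions

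### 2.1. The algorithm

Let $G=(V,E)$ be a finite connected simple graph with $N$ vertices, maximal degree $\Delta$ and arbitrarily directed edges. The ball $B(v,R)$ refers to the undirected distance. We write $e'\sim e$ if the two edges have a vertex in common, allowing $e'=e$. For $e=(v,v')$ put $\operatorname{grad}u(e)=u(v')-u(v)$, and let $\operatorname{div}$ be the adjoint of $\operatorname{grad}$.

A flow $g:E\to\mathbb R$ is *admissible* if $\|g\|_\infty\le t$. By [11, Section 3], $u_{opt}=u_0-\operatorname{div}g_{opt}$, where $g_{opt}$ minimizes $\|u_0-\operatorname{div}g\|_2$ over admissible flows. Thus

$$\operatorname{grad}u_{opt}(e)\,(y-g_{opt}(e))\le0\qquad(|y|\le t).\tag{2.1}$$

Let $u=u_0-\operatorname{div}g$. The *update* of $e$ adds to $g(e)$ the point of $[-t-g(e),\,t-g(e)]$ nearest to $\frac12\operatorname{grad}u(e)$. It moves mass from the higher end of $e$ to the lower end, until the two values agree or the edge is saturated. A *sweep* $T$ updates all edges in the order of a fixed enumeration.

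For an admissible $g^0$ put

$$g^k=T^kg^0,\qquad u^k=u_0-\operatorname{div}g^k,\qquad h^k=g^k-g^{k-1}.$$

The initial iterate $u^0$ should not be confused with the data $u_0$. Let $p^k(e)$ be the value of $\operatorname{grad}u(e)$ just after the update of $e$ in sweep $k$. Then

$$p^k(e)(y-g^k(e))\le0\quad(|y|\le t),\qquad |p^k(e)-\operatorname{grad}u^k(e)|\le\sum_{e'\sim e}|h^k(e')|.\tag{2.2}$$

In particular $h^k(e)p^k(e)\ge0$.

### 2.2. A weighted energy

For a function $\varphi$ on $V$, let $\varphi(e)$ be its mean over the two ends of $e$. Then

$$\operatorname{grad}(\varphi w)(e)=\varphi(e)\operatorname{grad}w(e)+w(e)\operatorname{grad}\varphi(e).\tag{2.3}$$

**Lemma 2.1.** *Let $\varphi\ge0$, let $\bar g$ be admissible, and put $\bar u=u_0-\operatorname{div}\bar g$. Suppose that $\bar p(e)(y-\bar g(e))\le0$ for all $e$ and $|y|\le t$. For admissible $g$ put $w=u-\bar u$ and*

$$\mathcal E(g)=\frac12\sum_v\varphi(v)w(v)^2+\sum_e\varphi(e)\bar p(e)(\bar g-g)(e).$$

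*All terms are nonnegative. An update that changes $g(e)$ by $h$ decreases $\mathcal E$ by at least*

$$\varphi(e)h^2+\varphi(e)h\,(\bar p-\operatorname{grad}\bar u)(e)+h\,w(e)\operatorname{grad}\varphi(e),$$

*where $w$ is evaluated just after the update.*

*Proof.* The signs follow from the assumption on $\bar p$. Expanding the two squares that change, we find that the decrease equals $\varphi(e)h^2+h\operatorname{grad}(\varphi w)(e)+\varphi(e)h\bar p(e)$. Apply (2.3) and use $h\operatorname{grad}u(e)\ge0$. ∎

## 3. Pixelwise convergence in low dimensions

### 3.1. Problem formulation

For a graph with enumerated edges define

$$\operatorname{err}_G(n)=\sup_{u_0,\,g^0}\ t^{-1}\|u^n-u_{opt}\|_\infty .$$

By scaling, this does not depend on $t$. It is at most $2\Delta$. It is nonincreasing in $n$, because every $g^k$ is itself an admissible initial flow.

**Problem 1.** Does $\operatorname{err}_G(n)$ tend to zero uniformly over all grids $G$ of a given dimension, and at what rate?

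In this section $C$ depends only on $\Delta$ and on the volume growth constant, when one is assumed.

### 3.2. An a posteriori estimate

Small updates near a pixel imply a small error at that pixel. The proof is a set-growing argument of the kind used for [5, Theorem 12].

**Lemma 3.1.** *Let $k,R\ge1$ be integers and $\delta=2\Delta\max\{|h^k(e)|:e\subset B(v,R+2)\}$. Then*

$$|u^k(v)-u_{opt}(v)|\le R\delta+2t\Delta\big(|B(v,R)|^{1/R}-1\big).$$

*On a path the last term can be replaced by $4t/R$.*

*Proof.* Put $f=g^k-g_{opt}$ and $w=u^k-u_{opt}=-\operatorname{div}f$. By (2.1) and (2.2), $f\operatorname{grad}w\ge-\delta|f|$ on the edges in $B(v,R+1)$.

Let $A_0=\{v\}$. Obtain $A_{i+1}$ from $A_i$ by adding the outer ends of the edges on which $f\operatorname{grad}1_{A_i}<0$. Along such an edge $w$ drops by at most $\delta$. Hence, for $i\le R$, we have $A_i\subset B(v,i)$ and

$$(w(v)-R\delta)|A_i|\le\sum_{A_i}w=-\langle f,\operatorname{grad}1_{A_i}\rangle\le2t\Delta\,(|A_{i+1}|-|A_i|).$$

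Some $i<R$ has $|A_{i+1}|/|A_i|\le|B(v,R)|^{1/R}$, which bounds $w(v)$.

On a path $A_i$ is an interval, so $\sum_{A_i}w\le4t$. Either $A_{i+1}=A_i$ for some $i<R$, or $|A_R|>R$. In both cases $w(v)\le R\delta+4t/R$. The same arguments apply to $-w$. ∎

Under polynomial volume growth the last term is $O(t\log(R+1)/R)$. Thus $\|h^k\|_\infty$ gives a size-independent stopping test in each dimension. It remains to decide whether this quantity becomes small.

### 3.3. Convergence results

The first proposition bounds the updates on the spatial scale $\sqrt n$.

**Proposition 3.2.** *Let $R\ge R_0(\Delta)$ and $\varphi=e^{-\operatorname{dist}(\cdot,v)/R}$. Put $Q=t^2\sum_V\varphi$ and $D_k=\sum_e\varphi(e)h^k(e)^2$. Then, for $k\ge1$,*

$$\sum_V\varphi\,(u^k-u_{opt})^2\le\frac{CQ}{\min(k,R^2)}.\tag{3.1}$$

*If $R=\sqrt n$, then*

$$\sum_{n/2<k\le n}D_k\le\frac{CQ}{n}.\tag{3.2}$$

*Proof.* Apply Lemma 2.1 with $\bar g=g_{opt}$ and $\bar p=\operatorname{grad}u_{opt}$, and write $\mathcal E_k=\mathcal E(g^k)$. Neighbouring values of $\varphi$ are comparable, and $|\operatorname{grad}\varphi(e)|\le\varphi(e)/R$. The value $w(e)$ just after an update differs from its value at the end of the sweep by at most $\sum_{e'\sim e}|h^k(e')|$. So, for $R\ge R_0$,

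$$\mathcal E_{k-1}-\mathcal E_k\ge D_k-\frac CR\big(D_k+\sqrt{D_k\mathcal E_k}\big)\ge\frac12D_k-\frac{C}{R^2}\mathcal E_k.\tag{3.3}$$

Next let $f=g^k-g_{opt}$ and $w=-\operatorname{div}f$. By (2.3),

$$\begin{aligned}\mathcal E_k&\le\sum_V\varphi w^2-\sum_e\varphi(e)f(e)\operatorname{grad}u_{opt}(e)\\&=-\sum_e\varphi(e)f(e)\operatorname{grad}u^k(e)-\sum_ef(e)w(e)\operatorname{grad}\varphi(e).\end{aligned}$$

We have $fp^k\ge0$ and $|f|\le2t$. By (2.2) and the Cauchy–Schwarz inequality, the right side is at most $C\sqrt{QD_k}+C\sqrt{Q\mathcal E_k}/R$. Hence

$$\mathcal E_k\le C\sqrt{QD_k}+CQ/R^2.\tag{3.4}$$

Since $D_k\le CQ$, this gives $\mathcal E_k\le CQ$ for $k\ge1$.

If $\mathcal E_k\ge C_1Q/R^2$ with $C_1$ large, then (3.3) and (3.4) give $\mathcal E_{k-1}\ge\mathcal E_k+\mathcal E_k^2/(CQ)$. The assumption is therefore inherited by all earlier indices, and $1/\mathcal E_l-1/\mathcal E_{l-1}\ge1/(CQ)$ for $1\le l\le k$. In either case $\mathcal E_k\le CQ/\min(k,R^2)$. This proves (3.1), and summing (3.3) proves (3.2). ∎

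Letting $R\to\infty$ in (3.1) gives the familiar mean square rate $N^{-1}\|u^n-u_{opt}\|_2^2\le Ct^2/n$.

The second proposition passes from large scales to small ones. Its cylinders have equal extent in space and time. This allows the increments in time to replace a Poincaré inequality, which the unsaturated edges need not satisfy.

**Proposition 3.3.** *Fix $v$ and $n$, and put*

$$H(\rho)=\sum_{n-\rho<k\le n}\ \sum_{e\subset B(v,\rho)}h^k(e)^2.$$

*There is $\vartheta=\vartheta(\Delta)<1$ such that $H(\rho)\le\vartheta H(4\rho)$ for all integers $1\le\rho\le n/4$.*

*Proof.* Let $\Omega=H(4\rho)-H(\rho)$. Choose $m\in(n-2\rho,n-\rho]$ with $\sum_{e\subset B(v,4\rho)}h^m(e)^2\le\Omega/\rho$. Let $\varphi$ equal $1$ on $B(v,2\rho)$, vanish at distances at least $3\rho$, and be linear in the distance in between.

By (2.2), Lemma 2.1 applies with $\bar g=g^m$ and $\bar p=p^m$. Since $\mathcal E(g^m)=0\le\mathcal E(g^n)$,

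$$\sum\varphi\,(h^k)^2\le\sum\varphi\,|h^k|\,|p^m-\operatorname{grad}u^m|+\sum|h^k|\,|w|\,|\operatorname{grad}\varphi|,\tag{3.5}$$

where the sums run over all edges and $m<k\le n$. By (2.2) and the choice of $m$, the first sum on the right is at most half the left side plus $C\Omega$.

For the second sum put $S(e)=\sum_{m<k\le n}|h^k(e)|$. Throughout these sweeps $|w(e)|\le\sum_{e'\sim e}S(e')$. If $\operatorname{grad}\varphi(e)\ne0$, then every $e'\sim e$ lies in $B(v,4\rho)$ and not in $B(v,\rho)$. The second sum is therefore at most $(C/\rho)\sum S(e')^2$, taken over such edges. As $S(e')^2\le2\rho\sum_kh^k(e')^2$, this is at most $C\Omega$.

The left side of (3.5) is at least $H(\rho)$. So $H(\rho)\le C(H(4\rho)-H(\rho))$, and we take $\vartheta=C/(C+1)$. ∎

**Theorem 3.4.** *For every $C_0$ there are $\alpha>0$ and $C$ such that the following holds. If $|B(v,R)|\le C_0R^2$ for all $v$ and $R\ge1$, then $\operatorname{err}_G(n)\le Cn^{-\alpha}$ for every enumeration of the edges. In particular this holds for all planar pixel grids.*

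*Proof.* We may assume that $n$ is large. For $R=\sqrt n$ we have $Q\le Ct^2n$. Let $4^i$ be the largest power of $4$ not exceeding $\sqrt n$. Then (3.2) gives $H(4^i)\le Ct^2$, and Proposition 3.3 gives $H(1)\le C\vartheta^it^2$.

Since $v$ is arbitrary, $\|h^n\|_\infty\le Ctn^{-3\alpha}$ for some $\alpha>0$. Now apply Lemma 3.1 with $R=\lceil n^{3\alpha/2}\rceil$. ∎

Averaging the iterates gives explicit exponents and also covers volume images.

**Corollary 3.5.** *If $G$ is a subgraph of $\mathbb Z^d$ with $d\in\{2,3\}$ and $n\ge2$, then the mean of $u^k$ over $n/2<k\le n$ is within $Ct\,n^{-(4-d)/8}\sqrt{\log n}$ of $u_{opt}$ at every vertex.*

*Proof.* By (3.2), the mean of $\sqrt{D_k}$ is at most $Ctn^{(d-4)/4}$. Use Lemma 3.1 with radius $\lceil n^{(4-d)/8}\sqrt{\log n}\,\rceil$, for which $\delta\le C\sqrt{D_k}$, and average over $k$. ∎

**Theorem 3.6.** *On every path, $\operatorname{err}_G(n)\le Cn^{-1/2}$. On the path with $2\lceil4\sqrt n\rceil$ vertices, $\operatorname{err}_G(n)\ge cn^{-1/2}$. Both bounds hold for every enumeration.*

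*Proof.* Direct the edges consistently and identify them with consecutive integers. An update sets $g(e)$ to the point of $[-t,t]$ nearest to $\frac12(\operatorname{grad}u_0(e)+g(e-1)+g(e+1))$, where missing edges carry zero flow.

Consider a simple random walk on the edges, started at $e$ with sweep index $n$. The index drops by one whenever the walk moves to an edge that comes later in the enumeration. A step and its reversal together lower it by exactly one. After $i$ steps ending at $e'$, the index is thus

$$k(i,e')=n-\nu(e')-\tfrac12(i-|e'-e|),\tag{3.6}$$

where $\nu(e')\ge0$ does not depend on $i$.

From the second sweep on, the size of an update is at most the mean of the sizes of the latest updates of the two neighbouring edges. Iterate this $i$ times, where $n/4\le i<n/2$ and $n$ is large. The transition probabilities are at most $Cn^{-1/2}\exp(-|e'-e|/\sqrt n)$, so Jensen's inequality gives

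$$h^n(e)^2\le Cn^{-1/2}\sum_{e'}\exp(-|e'-e|/\sqrt n)\,h^{k(i,e')}(e')^2.$$

For fixed $e'$ the indices $k(i,e')$ are distinct and exceed $n/2$. Average over $i$ and use (3.2) with $Q\le Ct^2\sqrt n$. This gives $|h^n(e)|\le Ct/n$, and Lemma 3.1 with $R=\lceil\sqrt n\rceil$ proves the upper bound.

For the lower bound let $\ell=\lceil4\sqrt n\rceil$ and label the edges by $|e|<\ell$. Take $u_0=0$, so that $u_{opt}=0$, and $g^0(e)=t(1-|e|/\ell)$. Start the walk at $0$ and stop it, at position $\xi$, when the index reaches zero or $|\xi|=\ell$. By (3.6) it makes at most $2n+|\xi|$ steps. So $\mathbb E\xi^2\le2n+\mathbb E|\xi|$, which gives $\mathbb E|\xi|\le2\sqrt n$. Hence $g^n(0)=\mathbb Eg^0(\xi)\ge t/2$. This number is the sum of $u^n$ over the $\ell$ vertices on one side of the edge $0$. ∎

## 4. Slowly converging examples

The examples are trees inside the grid. Summed over time, the values of $u$ on a long path obey Ohm's law, and a saturated edge acts as a valve. We first design an ideal circuit that turns jumps into a jump eight times higher, on a time scale four times shorter. We then show that the algorithm simulates arbitrarily many layers of this circuit without accumulating errors.

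### 4.1. An ideal circuit

A *signal* is a continuous function on an interval $[\tau_0,0]$ that vanishes at $\tau_0$. Put $\varrho_s(\tau)=(\tau-s)_+$ and $\pi_{[s,s']}=\varrho_s-\varrho_{s'}$. For $s\in[\tau_0,0]$ define

$$\Gamma_s(X,Z)(\tau)=Z(\tau)+\min_{[\tau_0,\tau]}(X-Z)-\min_{[\tau_0,\min(\tau,s)]}(X-Z).$$

A *gate* with parameters $\varepsilon=\pm1$, $s$, $\beta_1$, $\beta_2$ is the map

$$(X,Z)\mapsto\varepsilon\,\Gamma_s(\varepsilon X+\beta_1\varrho_{\tau_0},\ \varepsilon Z+\beta_2\varrho_{\tau_0}).$$

We call $X$ the *main* input and $Z$ the *control* input. A gate is 5-Lipschitz in the maximum norm, and its output up to time $\tau$ depends only on its inputs up to time $\tau$. We use four kinds of gates.

- A *relay* has $s=0$ and $\beta_1=\beta_2=0$. Its output is $Z$.
- A *timer* has $\beta_1=-1$ and $\beta_2=0$. With zero inputs its output is $-\varepsilon\varrho_s$.
- A *latch* has $\beta_1=\beta_2=0$. For $\varepsilon=-1$ and $Z=0$ its output is $\mathsf L_sX(\tau)=\max_{[\tau_0,\tau]}X-\max_{[\tau_0,\min(\tau,s)]}X$.
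- A *queue* has $s=\tau_0$, $\beta_1=0$ and $\beta_2=\beta\ge0$. For $\varepsilon=1$ we write its output as $Y=\mathsf Q_\beta(X,Z)$.

A queue satisfies $Y\le X$. For piecewise linear inputs, $Y$ has right slope $\min(X',Z'+\beta)$ where $Y=X$, and slope $Z'+\beta$ where $Y<X$.

A *circuit* is a finite binary tree of gates. Reversing every $\varepsilon$ and the sign of every input reverses the sign of its output.

**Lemma 4.1 (Amplification).** *There are a number $\lambda\ge2$ and a circuit of queues, the same for all $\tau_0\le-4$, with output $\lambda\varrho_{-2}$ and with inputs of the form $\pm\frac18\varrho_s$, $s\in[-4,0]$. All its signals vanish on $[\tau_0,-4]$.*

*Proof.* For $x>0$ and $s<s'<s''$, the slope rule gives

$$\mathsf Q_x(x\varrho_s,-x\varrho_{s'})=x\pi_{[s,s']},\qquad \mathsf Q_0(-x\pi_{[s,s']},-x\pi_{[s',s'']})=-x\pi_{[s,s'']}.\tag{4.1}$$

Let $I_1,I_2,I_3$ be consecutive intervals of length $3\ell/4$, with $I_3$ starting at $s$. For $i=1,2$ the same rule gives

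$$X_i:=\mathsf Q_{3x/2}(x\pi_{I_i\cup I_{i+1}},-x\pi_{I_i})=\tfrac x2\pi_{I_i}+\tfrac{3x}2\pi_{I_{i+1}}.$$

Now consider $\mathsf Q_{3x/2}(X_2,-X_1)$. It vanishes up to time $s$, when it lags behind $X_2$ by $3x\ell/8$. It has slope $3x/2$ on $I_3$, and it keeps this slope for a further time $\ell/4$, until the lag is used up. So

$$\mathsf Q_{3x/2}(X_2,-X_1)=\tfrac{3x}2\pi_{[s,s+\ell]}.$$

Together with (4.1), this produces $\frac{3x}2\pi_{[s,s+\ell]}$ from the signals $\pm x\pi_{I_i}$. By induction on $j$, we can produce $\pm\frac18(\frac32)^j\pi_{[s,s+\ell]}$ whenever $[s-6\ell,s+\ell]\subset[-4,0]$. The condition passes to the intervals $I_i$ because $\frac32\ell+6\cdot\frac34\ell=6\ell$.

Take $j=7$, so that $\lambda=\frac18(\frac32)^7>2$. Divide $[-2,0]$ into six equal intervals and join the six signals by (4.1). The result is $\lambda\pi_{[-2,0]}=\lambda\varrho_{-2}$. ∎

The amplifier also magnifies errors. Two more gates remove them completely.

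**Lemma 4.2 (Restoration).** *Let $P$ be a convex combination of signals $\mathsf Q_1(X,0)$ with $\|X-\lambda\varrho_{-2}\|_\infty\le\frac14$. Then $\mathsf L_sP=\varrho_s$ for every $s\in[-1,0]$.*

*Proof.* We have $\mathsf Q_1(X,0)(\tau)=\tau+\min_{\sigma\le\tau}(X(\sigma)-\sigma)$, which is within $\frac14$ of $\varrho_{-2}(\tau)$. For $\sigma\ge-\frac32$,

$$X(\sigma)-\sigma\ge\tfrac94\ge X(-2)+2,$$

so the minimum does not change after time $-\frac32$. Hence $P$ has slope exactly $1$ on $[-\frac32,0]$, while $P\le\frac34\le P(-1)$ before that interval. On $[-1,0]$ it therefore equals its running maximum. ∎

For $s\in[-1,0]$, the *block* for $\varrho_s$ is the amplifier, followed by $\mathsf Q_1(\cdot,0)$ and then by $\mathsf L_s$. The block for $-\varrho_s$ is its reversal. We insert relays with two equal inputs so that every block is a full binary tree with the same number $q$ of levels. Its inputs are zero signals and ramps $\pm\frac18\varrho_{s'}$ with $s'\in[-4,0]$. All its signals and all its $|\beta_i|$ are bounded by an absolute constant $A\ge1$.

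### 4.2. Construction of the tree

Let $\Lambda$ be a large integer, $K=\Lambda^2$ and $b=K+K^2$. Until $\Lambda$ is fixed in the proof of Theorem 4.7, the constants in $C$ and $O(\cdot)$ are absolute and do not depend on $\Lambda$. Given integers $m\ge1$ and $r_0\ge K^5$, put $J=mq+1$ and

$$r_j=2^{j/q}r_0,\qquad a_j=8^{-j/q}\frac{t}{K^4r_0},\qquad n_j=\Lambda r_j^2,\qquad n_*=n_{mq}.$$

The first three are the scales of length, amplitude and time at level $j$. We shall run $n_*$ sweeps.

A *comb* is a path with $2b-1$ vertices. Every second vertex, beginning with the first, is a *tooth*. The edge after the $K$th tooth is the *switch*. It separates the *main side*, with $K$ teeth, from the *control side*, with $K^2$ teeth.

The tree has one comb at level $0$. Each tooth at level $j$ carries a *wire* of level $j$, which is a path of length between $r_j$ and $2r_j$. If $j<J$, the wire ends at the first vertex of a comb of level $j+1$, called a main or a control child according to the tooth. The wires of level $J$ have free ends. The maximal degree is three.

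**Lemma 4.3.** *Let $d\ge2$, and suppose that $r_j\ge4b^{2+j/(d-1)}$ for $0\le j\le J$. Then such a tree is an induced subgraph of a cube in $\mathbb Z^d$ of side $Cr_J$.*

*Proof.* Dilating a subgraph of $\mathbb Z^d$ by $2$ and inserting the midpoints of its edges gives an induced subgraph. It therefore suffices to draw the tree at half size, with combs of $b$ points.

The combs of level $j$ will tile a box in a hyperplane $x_1=\text{const}$. Their direction runs cyclically through the other $d-1$ axes as $j$ increases, and each level stretches the box by the factor $b$ in that direction. The sides of the box are then at most $w_j=b^{\lceil(j+1)/(d-1)\rceil}\le r_j/(4b)$.

Let a tooth have coordinate $x\in\{0,\dots,w_j-1\}$ in the direction of the next level. Its wire makes $w_j-x$ steps along the first axis and then moves sideways from $x$ to $bx$. It continues along the first axis to the hyperplane at distance $\lceil r_j/2\rceil$ from the tooth. If $j<J$, the child occupies the positions $bx,\dots,bx+b-1$ there.

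Wires with larger $x$ turn earlier and end further out, so the wires are disjoint. After dilation their lengths lie in $[r_j,2r_j]$. ∎

We now assign a gate to each comb. At the levels $iq\le j<(i+1)q$ we use the *units of stage $i$*. In these units sweep $k$ has time $\tau=(k-n_*)/n_{iq}$, so that $\tau_0=-4^{m-i}$, and sums of values over sweeps are divided by $a_{iq}n_{iq}$.

The root comb has the *task* $\varrho_{-1}$. A comb of level $iq<mq$ with task $\pm\varrho_s$ receives the output gate of the corresponding block. All its main children receive the gate that feeds the main input, and all its control children receive the gate that feeds the control input. We continue in this way through the $q$ levels of the block.

The combs of level $(i+1)q$ then correspond to inputs of the block. A ramp $\pm\frac18\varrho_{s'}$ equals $\pm\varrho_{s'/4}$ in the units of stage $i+1$, and this becomes the task of the comb. A comb corresponding to a zero input receives a relay, as do all its descendants. Tasks at level $mq$ are given to timers, and all combs of level $J$ receive relays.

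Each comb $\gamma$ also has a *baseline* $c_\gamma$, which is zero at the root. In stage $i$, the main children of $\gamma$ have baseline $c_\gamma+\varepsilon\beta_1a_{iq}$, and its control children have baseline $c_\gamma+\varepsilon\beta_2a_{iq}$. At level $j$ these offsets are at most $8Aa_j$. We set $u^0=c_\gamma$ on $\gamma$, inside the wire entering $\gamma$, and also on the wires of $\gamma$ if its level is $J$.

Fix any enumeration of the edges, and define an *auxiliary process* starting from $u^0$. Each edge in turn averages the values at its ends, with one exception. Let $F^k$ be the net mass moved across a switch from the control side to the main side in the first $k$ sweeps. Let $\varepsilon,s$ be the parameters of its gate, and let $k_s\ge0$ be the last index with $\tau\le s$. After sweep $k_s$, the transfer is cut short whenever this is needed to keep

$$\varepsilon F^k\le F_{\max}:=\max_{0\le l\le k_s}\varepsilon F^l.\tag{4.2}$$

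We shall see that this process is a run of the algorithm.

### 4.3. Simulation of the circuit

We first show that the large amplitudes near the root do not spread to the deeper levels.

**Lemma 4.4.** *Let $\Lambda$ be large. During the first $n_*$ sweeps, $|u-c_\gamma|\le Ca_j$ on each comb $\gamma$ of level $j$ and on its wires. At level $J$ the bound improves to $Ca_J/\Lambda$.*

*Proof.* We construct an upper barrier. The lower bound is symmetric.

Let $e_1,\dots,e_M$ be the enumeration, and suppose that *currents* $I(e)\ge0$, directed away from the root, are given. We seek functions $\Psi_0,\dots,\Psi_M$ on the vertices with two properties. First, $\Psi_i$ arises from $\Psi_{i-1}$ by moving the mass $I(e_i)$ along $e_i$. Second, $\Psi_i$ takes a common value $\psi(e_i)$ at the two ends of $e_i$.

On a tree these functions are determined recursively by the value of $\Psi_0$ at the first vertex of the root comb. Indeed, $\psi$ on the edge entering $v$ and the currents at $v$ determine all $\Psi_i(v)$, and hence $\psi$ on the edges leaving $v$. The values $\Psi_i(v)$ differ by at most the sum of the currents at $v$. Along a wire with constant current $I$, the value $\psi$ drops by exactly $I$ from each edge to the next, in either order of the two updates.

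We choose the currents level by level. Put $A'=32A/(1-8^{-1/q})$, $\mu_j=A'a_j$ for $j<J$, and $\mu_J=a_J/\Lambda$. Then $\mu_j-\mu_{j+1}\ge32Aa_j$. Let $I_\gamma$ and $\psi_\gamma$ be the values on the edge entering $\gamma$. At the root take $I_\gamma=0$ and let both $\psi_\gamma$ and the starting value of $\Psi_0$ be $\mu_0$. We maintain

$$\psi_\gamma=c_\gamma+\mu_j+O(K^2a_j/r_j),\qquad I_\gamma=O(a_j/r_j).\tag{4.3}$$

Between the $i$th tooth of $\gamma$ and the next, use the current $I_\gamma(1-i/K)_+$. It vanishes on the switch. On a wire of length $\ell$ leading to a child $\gamma'$, use the constant current $(\psi_\gamma-c_{\gamma'}-\mu_{j+1})/\ell$. For large $\Lambda$ it lies between $a_j/r_j$ and $2A'a_j/r_j$. Since $\Psi$ varies by $O(K^2a_j/r_j)$ over the comb, (4.3) holds for $\gamma'$, with constants that do not grow with the level.

At level $J$ the control wires get no current. On a main wire of length $\ell$, the current decreases linearly from $I_\gamma/K$ on the first edge to $I_\gamma/(K\ell)$ on the last. Thus $\Psi=c_\gamma+\mu_J+O(a_J/K)$ on these combs and their wires.

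For large $\Lambda$, all these errors are smaller than the margins $\mu_j$. Since $\psi$ decreases along the wires, we obtain $u^0\le\Psi_0$.

At a level $j<J$, a main tooth gains the net current $I_\gamma/K\le a_j/r_j$ from its other edges, and its own wire removes at least as much. So only vertices on wires of level $J$ have a positive net inflow. Hence $\Psi_M\le\Psi_0+\kappa$ with $\kappa=Ca_J/(Kr_J^2)$.

Finally, if $u\le\Psi_{i-1}+x$ before the update of $e_i$, for a constant $x$, then $u\le\Psi_i+x$ after it. For an ordinary edge this holds because both functions are averaged. At a switch the barrier has the same value at both ends, and the new values of $u$ lie between the old ones. So $u\le\Psi+\kappa n_*$ throughout, and $\kappa n_*\le Ca_J/\Lambda$. ∎

Put $U^k(v)=\sum_{l=1}^ku^l(v)$. The *output* of a comb $\gamma$ with first vertex $v_\gamma$ is $Y_\gamma^k=U^k(v_\gamma)-kc_\gamma$. We regard it as a signal by linear interpolation. Let $F^k(e)$ be the net mass moved along $e$, away from the root, in the first $k$ sweeps. An error $O(a_jr_j^2)$ at level $j$ is $O(1/\Lambda)$ in the units of its stage.

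**Lemma 4.5.** *Let $k_1\le n_*$, and suppose that for all $k\le k_1$ and all $j$*

$$|F^k(e)|\le Ka_jr_j\quad\text{on the wires of level }j.\tag{4.4}$$

*Let $\gamma$ have level $j<J$. There are convex combinations $X$ and $Z$ of the outputs of its main and its control children, respectively, such that the following holds up to sweep $k_1$.*

*(a) $Y_\gamma$ is within $O(a_jr_j^2)$ of its gate applied to $(X,Z)$.*

*(b) On the wire of length $\ell$ to a child $\gamma'$, the quantity $\ell F^k(e)$ is within $O(a_jr_j^2)$ of $Y_\gamma^k-Y_{\gamma'}^k-k(c_{\gamma'}-c_\gamma)$ for a main child, and of $Z^k-Y^k_{\gamma'}$ for a control child.*

*Proof.* Write $a=a_j$ and $r=r_j$. By symmetry we may assume $\varepsilon=1$ and $c_\gamma=0$. By Lemma 4.4 and conservation of mass, $F^k(e)$ varies by $O(ar)$ along a wire. For the same reason it is $O(K^3ar)$ on the comb, and the balance of the main side shows that it is $O(K^2ar)$ on the switch.

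For an edge $e$ at a vertex $v$, sum over the first $k$ sweeps the value at $v$ just after the update of $e$. The result differs from $U^k(v)$ by at most $\sum_{e'\ni v}|F^k(e')|$. Unless $e$ is a switch, both its ends give the same sum, which we call $y^k(e)$. It follows that $U^k$ varies by $O(K^5ar)=O(ar^2)$ over each side of the comb.

For consecutive edges $e,e'$ of a wire, $y^k(e)-y^k(e')$ equals the value of $F^k$ on whichever of the two is updated later. Summing along the wire from a tooth $v$ to a child $\gamma'$ gives Ohm's law

$$U^k(v)-U^k(v_{\gamma'})=\ell F^k(e)+O(ar^2)\tag{4.5}$$

for every edge $e$ of the wire.

Average (4.5) over the main wires with weights $R/\ell$, where $R=(\sum1/\ell)^{-1}\le2r/K$. Their total outflow is $F^k+O(Kar)$, where $F^k$ is the switch flow in (4.2). Do the same for the control wires. There the corresponding factor is at most $2r/K^2$, and the total outflow is $O(K^2ar)$.

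Let $\tilde X$ and $\tilde Z$ be the resulting averages of $U(v_{\gamma'})$. Let $P$ and $P'$ be the summed values at the main and the control end of the switch, taken just after its update. We obtain

$$P=\tilde X+RF+O(ar^2),\qquad P'=\tilde Z+O(ar^2).\tag{4.6}$$

Put $W=P'-P$ and $S=RF+W$, so that $S=\tilde Z-\tilde X+O(ar^2)$. The sequence $W$ vanishes up to $k_s$, and hence $RF_{\max}=\max_{l\le k_s}S^l$. Afterwards $W$ is nondecreasing and $W^k\ge S^k-RF_{\max}$. Equality holds whenever $W$ increases, because the transfer was then cut short. So $W^k=\max(W^{k-1},S^k-RF_{\max})$ for $k>k_s$, and for all $k$

$$W^k=\max_{l\le k}S^l-\max_{l\le\min(k,k_s)}S^l.$$

Therefore $P=P'-W=\Gamma_s(\tilde X,\tilde Z)+O(ar^2)$. Rounding times to whole sweeps costs only $O(a)$.

In the units of the stage, $\tilde X=X+\beta_1\varrho_{\tau_0}$ and $\tilde Z=Z+\beta_2\varrho_{\tau_0}$. Since $Y_\gamma=P+O(ar^2)$, this proves (a). Part (b) follows from (4.5) and (4.6). ∎

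**Proposition 4.6.** *If $\Lambda$ is large enough, independently of $m$, $r_0$ and the enumeration, then (4.4) holds up to sweep $n_*$. Moreover, the output of the root is within $C/\Lambda$ of $\varrho_{-1}$ in the units of stage $0$.*

*Proof.* Assume (4.4) up to some $k_1\le n_*$, which is trivial for $k_1=0$. We estimate the outputs up to that sweep, starting from the deepest level.

At level $J$, Lemma 4.4 gives $Y_\gamma=O(a_Jn_*/\Lambda)=O(a_Jr_J^2)$. A relay is 1-Lipschitz, and $a_jr_j^2=2^{-j/q}a_0r_0^2$ decreases geometrically. By Lemma 4.5(a), every comb corresponding to a zero input therefore has output $O(a_jr_j^2)$. Likewise, every timer is within $C/\Lambda$ of its task.

Now consider a block whose ramp inputs have errors at most $\eta=5^{-q}/8$, in the units of the block. By Lemma 4.5(a) and the Lipschitz bound, the amplifier outputs have errors at most $\frac18+C/\Lambda\le\frac14$. Extend them beyond $k_1$ with constant error. The zero inputs of the last two gates are $O(1/\Lambda)$. So Lemmas 4.2 and 4.5(a) show that the output of the block is within $C/\Lambda$ of its task.

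This constant $C$ does not depend on the errors of the ramp inputs. Passing to the units of the preceding stage halves an error. If $C/\Lambda\le\eta$, the argument therefore continues through all stages to the root.

In particular, every output at level $j$ is $O(a_jn_j)$. For a main child, $k(c_{\gamma'}-c_\gamma)$ vanishes except at timers, where it is $O(a_jn_j)$ as well. Lemma 4.5(b) now gives $F^k(e)=O(\Lambda a_jr_j)$ on wires of level $j<J$. On wires of level $J$, conservation of mass gives $F^k(e)=O(a_Jr_J)$.

One more sweep changes these flows by $O(a_j)$. Since $K=\Lambda^2$, (4.4) holds for the next sweep too, and induction on $k_1$ completes the proof. ∎

### 4.4. The lower bound

**Theorem 4.7.** *There are absolute constants $d_0\ge3$ and $c,C>0$ with the following property. Let $d\ge2$ and $n\ge1$, and let $G$ be a cube in $\mathbb Z^d$ of side at least $C\sqrt n$, with any enumeration of its edges. Then*

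$$\operatorname{err}_G(n)\ge c\,n^{-\frac12\cdot\frac{(d_0-d)_+}{d_0-1}}.$$

*In particular, the rate $n^{-1/2}$ fails for every $d\ge2$, and $\operatorname{err}_G(n)\ge c$ for $d\ge d_0$.*

*Proof.* By Proposition 4.6 and conservation of mass, the net flow on every edge of the tree is $O(K^3a_0r_0)=O(t/K)$ up to sweep $n_*$. Fix $\Lambda$ so large that these flows are at most $t/2$ and the error at the root is at most $\frac18$.

Put $d_0=1+\lceil q\log_2b\rceil$ and $\theta=(d_0-d)_+/(d-1)$. Let $m\ge1$ be the least integer with $2^{m(1+\theta)}\ge\sqrt n$, and take $r_0=\lceil4b^32^{(m+1)\theta}\rceil$. Then $r_0\ge K^5$ and

$$r_0\le Cn^{\frac{\theta}{2(1+\theta)}},\qquad r_J\le C\sqrt n,\qquad n_*\ge2n.$$

Since $b^{j/(d-1)}\le2^{(1+\theta)j/q}$ and $J\le(m+1)q$, Lemma 4.3 places the tree in $G$ as an induced subgraph. Run the auxiliary process on it with the inherited enumeration.

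Define the initial flow $g^0$ as follows.

- On a switch, place $g^0$ at distance $F_{\max}$ from the end of $[-t,t]$ that is approached when $\varepsilon F$ increases.
- On an edge joining the tree to its complement, take the value $\pm t$ that prevents further mass from entering the tree.
- On all other edges take $g^0=0$.

Put $u_0=u^0+\operatorname{div}g^0$ on the tree. Elsewhere let $u_0$ be a constant exceeding these values by at least $(4d+4)t$.

We always have $|u-u_0|\le2dt$, so the outside values stay above the inside ones. The joining edges therefore never move. Up to sweep $n_*$, the ordinary tree edges never reach $\pm t$, and each switch can reach only the end described by (4.2). By the definition of $F_{\max}$, that constraint alters no update up to sweep $k_s$. Hence the algorithm coincides on the tree with the auxiliary process.

Let $v$ be the first vertex of the root comb. Its output is within $\frac18$ of $\varrho_{-1}$ at the times $-2$, $-1$ and $0$. So the mean of $u^k(v)$ over the last $n_0$ sweeps exceeds its mean over the preceding $n_0$ sweeps by at least $a_0/2$. Whatever the value of $u_{opt}(v)$, some $k>n_*-2n_0\ge n_*/2\ge n$ satisfies

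$$|u^k(v)-u_{opt}(v)|\ge\frac{a_0}4=\frac{t}{4K^4r_0}.$$

The theorem follows because $\operatorname{err}_G$ is nonincreasing and $\theta/(1+\theta)=(d_0-d)_+/(d_0-1)$. ∎

**Remark 4.8.** For a suitable enumeration, the same error occurs at some sweep $k\ge n$ with zero initial flow. List first the edges joining the tree to its complement, then the switches, and then the rest. Take the data $u_0$ constructed above for this enumeration. Started from zero, the joining edges saturate at their first update. The switches are pairwise disjoint, and the result of an update does not depend on the old flow on that edge. After these first updates the two runs coincide.

**Remark 4.9.** The failure is not caused by long-range dependence of the minimizer on the data. Apply the proof of Lemma 3.1, with $\delta=0$, to two optimal flows. It shows that in $\mathbb Z^d$, changing the data outside $B(v,R)$ changes $u_{opt}(v)$ by at most $C_d\,t\log(R+1)/R$.

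**Remark 4.10.** The tree built for $d=d_0$ has at most $Cn^{d_0/2}$ vertices, and it can be used on its own. So there are arbitrarily large trees of maximal degree three on which a fixed pixelwise accuracy requires $N^c$ sweeps. The same accuracy in the mean square requires only a bounded number.

## 5. Conclusion

For signals and planar images, a number of sweeps depending only on the tolerance relative to $t$ makes every pixel accurate. For volume images this holds after averaging the iterates. The planar rate is strictly worse than the mean square rate, and in high dimension the iterates have no uniform rate at all. The largest update gives a valid stopping test in every dimension.

We have not determined the best planar exponent, and our value of $d_0$ is very large. Uniform convergence of the last iterate remains open for $3\le d<d_0$. We also do not know whether the lower bound holds when both the zero initial flow and a standard colouring of the edges are prescribed.

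## References

[1] S. Bartels and M. Milicevic, *Primal-dual gap estimators for a posteriori error analysis of nonsmooth minimization problems*, arXiv:1902.03967.

[2] A. Beck and L. Tetruashvili, *On the convergence of block coordinate descent type methods*, SIAM J. Optim. 23 (2013), 2037–2060.

[3] A. Chambolle, *An algorithm for total variation minimization and applications*, J. Math. Imaging Vision 20 (2004), 89–97.

[4] S. Chatterjee and D. Ghoshal, *Pointwise minmax representations for total variation denoising on graphs*, arXiv:2611.25287.

[5] A. B. Christiansen, I. van der Hoog and E. Rotenberg, *Local density and its distributed approximation*, arXiv:2411.12694.

[6] E. De Giorgi, *Un esempio di estremali discontinue per un problema variazionale di tipo ellittico*, Boll. Un. Mat. Ital. (4) 1 (1968), 135–137.

[7] E. Gladin and E. Ibodova, *Boundary geometry and global rates of cyclic coordinate descent for SVM duals*, arXiv:2609.39240.

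[8] M. Jacobs, F. Léger, W. Li and S. Osher, *Solving large-scale optimization problems with a convergence rate independent of grid size*, arXiv:1805.09453.

[9] J.-Y. Le Boudec and P. Thiran, *Network Calculus*, Lecture Notes in Computer Science 2050, Springer, 2001.

[10] Z.-Q. Luo and P. Tseng, *On the linear convergence of descent methods for convex essentially smooth minimization*, SIAM J. Control Optim. 30 (1992), 408–425.

[11] J. Niyobuhungiro, E. Setterqvist, F. Åström and G. Baravdish, *Iterative TV minimization on the graph*, Commun. Math. Sci. 17 (2019), 941–968; arXiv:1911.11551.

[12] L. I. Rudin, S. Osher and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Physica D 60 (1992), 259–268.

[13] A. V. Skorokhod, *Stochastic equations for diffusion processes in a bounded region*, Theory Probab. Appl. 6 (1961), 264–274.

[14] J. von Neumann, *Probabilistic logics and the synthesis of reliable organisms from unreliable components*, in Automata Studies, Princeton University Press, 1956, 43–98.

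[15] P.-W. Wang and C.-J. Lin, *Iteration complexity of feasible descent methods for convex optimization*, J. Mach. Learn. Res. 15 (2014), 1523–1548.

[16] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math. 5 (1971), 299–308.

[17] T. Zhang, *Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising*, arXiv:2611.40270.
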